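# Model-free stochastic linear quadratic design by cross-fitting: the minimax amount of offline data for stabilization, up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to logarithmic factors, how much noisy offline data is needed to learn a stabilizing state-feedback gain. The plant has $n$ states, $m$ inputs and additive Gaussian noise, the cost weights are positive definite, and the data are single transitions from independent experiments. Let $\gamma_p$ be the peak over frequency of the Schatten $p$-norm of the closed-loop response under any stabilizing gain. A non-iterative design, built from the cross Gram matrix of two halves of the data, stabilizes with high probability once the excitation exceeds $\gamma_2^2+\sqrt m\,\gamma_4^2$, up to logarithms. It needs no initial stabilizing gain, noise covariance or tuning parameter. For identity weights and noise covariance and isotropic non-adaptive excitation, this rate is minimax optimal, up to logarithms, over plants with given bounds on $\gamma_2$ and $\gamma_4$ in their natural range. On the same classes certainty equivalence has the rate $\gamma_2^2+m\gamma_4^2$, so it is not optimal for stabilization.

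## 1. Introduction

Reinforcement learning (RL) designs controllers from observed transitions [1]. The linear quadratic problem is its standard test case, because the optimal Q-function is quadratic and can be characterized by convex duality [2, 3]. Guo, Jiang and Zhang [4] used this duality to propose a model-free semidefinite program (SDP) for the stochastic linear quadratic (SLQ) problem, and later treated multiplicative noise [5]. Their design is solved once, uses many short experiments and needs no initial stabilizing gain. Its key step is to form a Gram matrix of successor states and subtract the contribution of the noise. Closed-loop stability is left open in [4]. Two questions follow. How much data does a one-step design need before its gain stabilizes the true plant? Can removing the noise bias from the Gram matrix lower that amount?

The general guarantees known to us first identify the plant in spectral norm. This applies to robust synthesis [6] and to certainty equivalence (CE) [7, 8], which also has direct data-driven formulations [9]. With isotropic noise, the guarantee of [6] requires at least order $(n+m)\gamma_\infty^2$ experiments, where $\gamma_\infty$ is a closed-loop $H_\infty$ norm. Dimension-free bounds are available for trace-class noise when a stabilizing gain is given [10], and adaptive experiments can exploit a small unstable subspace [11]. Lower bounds show that stabilization can take exponentially many samples for particular plants [12, 13]. For the excess cost, CE is asymptotically optimal [14], and decision-theoretic limits are studied in [15]. To our knowledge, these results do not determine how the data needed for stabilization depend jointly on the dimensions and the closed-loop response.

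This paper answers both questions in the minimax sense. Consider the plants that have a stabilizing gain with $\gamma_2\le a$ and $\gamma_4\le b$. In the isotropic, non-adaptive setting of Theorem 3, the necessary and sufficient excitation is as follows, up to logarithms.

| Method | Excitation |
|---|---|
| Certainty equivalence | $a^2+m\,b^2$ |
| Best method returning a static gain | $a^2+\sqrt m\,b^2$ |
| Algorithm 1 | $a^2+\sqrt m\,b^2$ |

Suppose one direction dominates the response, so that $a$, $b$ and $\gamma_\infty$ are comparable. The improvement over $(n+m)\gamma_\infty^2$ is then a factor $n$ for one input and a factor $\sqrt n$ for $n$ inputs. In the second case CE cannot achieve it.

The proposed design has the following features:

- It solves one generalized eigenvalue problem, with no policy iteration.
- It uses only the data and the cost weights. This is the sense in which it is model-free.
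- Its guarantee holds for every stabilizable plant and in every dimension, without a prior distribution.
- The same guarantee bounds the excess cost.

Several ingredients come from elsewhere. Removing a quadratic bias with two independent samples is the idea of double sampling [16] and split-sample instruments [17]. The scale $\sqrt m$ is familiar from regression with many weak instruments [18], and the benefit of asymmetry for eigenvalue estimation was shown in [19]. The Frobenius norm of a resolvent governs the spectrum of large randomly perturbed matrices [20, 21]. There the perturbed matrix is independent of the noise, whereas here the gain is computed from that noise. The pencil method is classical [22].

Section 2 states the problem. Section 3 studies the SLQ optimality equations under Gaussian perturbations. Section 4 gives the model-free design and analyzes CE. Section 5 derives the lower bounds from two examples, and Section 6 concludes.

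*Notation.* Put $d=n+m$. $\|X\|_p$ is the $\ell_p$ norm of the singular values of $X$, and $\|X\|=\|X\|_\infty$. The symbols $\rho(X)$, $\oplus$ and $\operatorname{col}$ denote spectral radius, direct sum and vertical stacking. For a gain $L$, $\bar L=\operatorname{col}(I_n,L)$, and $E=[I_n\ \ 0]$. A sequence $(z_k)_{k\ge0}$ is identified with $z(\zeta)=\sum_kz_k\zeta^k$, and $\mathcal H^2$ is the space of square-summable sequences. The operator $\mathsf P$ deletes negative powers of $\zeta$, and $X^\sim(\zeta)=X(1/\zeta)^\top$. A standard Gaussian matrix has independent real $\mathcal N(0,1)$ entries. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2. Problem formulation and preliminaries

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k=Gz_k+w_k,\qquad G=[A\ \ B],\quad z_k=\operatorname{col}(x_k,u_k).$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, and the cost weight is $W=Q\oplus R\succ0$. The $w_k$ are independent $\mathcal N(0,\Sigma)$ vectors with $0\ne\Sigma\succeq0$.

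**Definition 1.** A gain $L$ is *admissible* if $\rho(A+BL)<1$. Its closed-loop response and cost are
$$T_L(\zeta)=W^{1/2}\bar L\,(I-\zeta G\bar L)^{-1}\Sigma^{1/2},\qquad J(L)=\lim_{k\to\infty}\mathbb E\,z_k^\top Wz_k=\frac1{2\pi}\int_0^{2\pi}\|T_L(e^{it})\|_2^2\,dt .$$

This is the limit of the normalized discounted cost of [4] as the discount factor tends to one.

**Lemma 1** ([23]). There is $P^*\succeq Q$ such that $H^*=W+G^\top P^*G$ satisfies $P^*=H^*_{11}-H^*_{12}(H^*_{22})^{-1}H^*_{21}$. The gain $L^*=-(H_{22}^*)^{-1}H^*_{21}$ is admissible and minimizes $J$. Every square-summable noise-free trajectory satisfies
$$\sum_k\|W^{1/2}z_k\|^2=\|(P^*)^{1/2}x_0\|^2+\sum_k\|(H_{22}^*)^{1/2}(u_k-L^*x_k)\|^2. \tag{1}$$

**Definition 2.** For admissible $L$, let
$$\gamma_p(L)=\max_{|\zeta|=1}\|T_L(\zeta)\|_p,\qquad \chi(L)=\gamma_2(L)^2+\sqrt m\,\gamma_4(L)^2 .$$
From now on, $T$, $\gamma_p$ and $\chi$ without an argument refer to $L^*$. Put $\kappa=\lambda_{\max}(Q^{-1}P^*)$ and $\lambda=\log(2\kappa)$.

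Note that $\chi(L)\le(n+\sqrt{nm})\,\gamma_\infty(L)^2$.

**Assumption 2.** Each of $l$ independent experiments contributes one transition. The transitions are divided into two groups and stored as the columns of
$$Y_i=GZ_i+\mathcal W_i,\qquad i=1,2.$$
The noise matrices $(\mathcal W_1,\mathcal W_2)$ are independent of $(Z_1,Z_2)$, and $Z_iZ_i^\top\succeq\nu W^{-1}$ for some $\nu>0$.

All probabilities are conditional on $(Z_1,Z_2)$. We call $\nu$ the *excitation*. If the state-input pairs are $\mathcal N(0,W^{-1})$, the groups have equal size and $l\ge Cd$, then $\nu=l/4$ is valid with high probability. In that case excitation is proportional to the number of experiments.

**Problem 1.** Given $W$ and $(Z_i,Y_i)_{i=1,2}$, return an admissible gain with high probability, for $\nu$ as small as possible.

## 3. Model-based analysis of the optimality equations

Section 3.1 solves the optimality equations with arbitrary forcing. Section 3.2 develops the estimates used when the forcing comes from noise in the data. All definitions and designs in this paper are compatible with the change of variables $z\mapsto W^{1/2}z$. We therefore take $W=I$ in this section and in all proofs.

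### 3.1. Problem reformulation

Let $A_*=G\bar L^*$ and
$$D(\zeta)=E-\zeta G,\qquad \Phi(\zeta)=\bar L^*(I-\zeta A_*)^{-1},\qquad N(\zeta)=\big(\operatorname{col}(0,I_m)+\zeta\Phi(\zeta)B\big)(H_{22}^*)^{-1/2}.$$
Then $D\Phi=I$ and $T=\Phi\Sigma^{1/2}$. Matrix functions act by multiplication, and we set $\Pi=N\,\mathsf P\,N^\sim$.

**Proposition 1.**

(i) On $\mathcal H^2$, $N$ is an isometry onto $\ker D$, and $\Pi$ is the orthogonal projector onto $\ker D$. Moreover, $\Pi\Phi x_0=0$ for constant $x_0$.

(ii) For $e,f\in\mathcal H^2$, the equations
$$Dz=e,\qquad z_k+f_k=E^\top p_k-G^\top p_{k+1}\quad(k\ge0) \tag{2}$$
have exactly one solution in $\mathcal H^2$, namely
$$z=(I-\Pi)\Phi e-\Pi f,\qquad p=\mathsf P\,\Phi^\sim(I-\Pi)(\Phi e+f). \tag{3}$$

(iii) Every admissible $L$ satisfies $T=(I-\Pi)T_L$ and
$$J(L)-J(L^*)=\frac1{2\pi}\int_0^{2\pi}\|(T_L-T)(e^{it})\|_2^2\,dt .$$

*Proof.* Clearly $DN=0$. If $Dz=0$, then $z$ is a trajectory with $x_0=0$, and $z=N(H_{22}^*)^{1/2}(u-L^*x)$. Identity (1) shows that $N$ is an isometry and that $\Phi x_0$ is the minimum-norm solution of $Dz=x_0$. This proves (i).

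The second equation in (2) says that $z+f$ is the image of $p$ under the adjoint of $D$. Since $D$ has the right inverse $\Phi$, this is equivalent to $\Pi(z+f)=0$ together with $p=\mathsf P\Phi^\sim(z+f)$. The first equation is equivalent to $(I-\Pi)(z-\Phi e)=0$. This proves (ii).

Finally, $D(T_L-T)=0$, so (iii) follows from (i). ∎

**Lemma 2.** Let $\delta=1/(50\kappa^2)$ and $p\in\{2,4,\infty\}$. For $|\zeta|\le1+3\delta$,
$$\|N(\zeta)\|\le2,\qquad \|T(\zeta)\|_p\le2\gamma_p .$$
Also, $\gamma_p\le C\lambda\,\gamma_p(L)$ for every admissible $L$.

*Proof.* We have $P^*=(\bar L^*)^\top\bar L^*+A_*^\top P^*A_*$ and $I\preceq P^*\preceq\kappa I$. Hence
$$\|\bar L^*A_*^k(P^*)^{-1/2}\|\le\big(1-\tfrac1{2\kappa}\big)^k,\qquad \|(P^*)^{1/2}B(H_{22}^*)^{-1/2}\|\le1 .$$
Summing power series gives $\|\Phi(\zeta)A_*\|\le4\kappa^{3/2}$ and $\|N'(\zeta)\|\le16\kappa^2$ for $|\zeta|\le1+1/(4\kappa)$. By Proposition 1(i), $\|N\|\le1$ on the unit disk, so the bound on $N$ follows. The bound on $T$ follows from the resolvent identity
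$$T(\zeta')=\big(I+(\zeta'-\zeta)\Phi(\zeta')A_*E\big)T(\zeta). \tag{4}$$

Apply Cauchy's formula on the unit circle to $T=T_L-N\,\mathsf P(N^\sim T_L)$. For $|\zeta|=1-\delta$ it gives $\|T(\zeta)\|_p\le C\log(1/\delta)\gamma_p(L)$. Identity (4) transfers this bound to $|\zeta|=1$. ∎

### 3.2. Gaussian perturbations

The next lemma concerns products in which a Gaussian matrix occurs repeatedly but its transpose never occurs.

**Lemma 3.** Let $X=A_0\Xi A_1\cdots\Xi A_j$, where $j\ge1$, $\Xi$ is standard Gaussian and the $A_i$ are deterministic complex matrices.

(i) $\mathbb E\|X\|_2^2\le j^j\prod_i\|A_i\|_2^2$. This also holds when $\Xi$ is a direct sum of two independent standard Gaussian matrices.

(ii) If $\varrho\ge1$, $\|A_i\|\le1$ and $\|A_i\|_2^2\le\varrho$ for all $i$, then $\mathbb E\|X\|^{2q}\le(jq)^{jq}\varrho^{\,jq+1}$ for every integer $q\ge1$.

*Proof.* Expand $\mathbb E\|X\|_{2q}^{2q}$ in entries and apply Wick's formula. There are $(2jq-1)!!\le(jq)^{jq}$ pairings.

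For a fixed pairing, each summation index occurs twice among the factors $A_i$ and their conjugates. It is a row index both times or a column index both times, so it joins two different factors. The contribution of the pairing is therefore a product of traces, each containing at least two factors, possibly transposed or conjugated. Such a trace obeys
$$|\operatorname{tr}(B_1\cdots B_t)|\le\|B_1\|_2\|B_2\|_2\prod_{i>2}\|B_i\| .$$
Taking $q=1$ proves the first assertion of (i).

For the direct sum, write $\Xi=\frac12(\widetilde\Xi+S_1\widetilde\Xi S_2)$ with $\widetilde\Xi$ standard Gaussian and $S_1,S_2$ of the form $I\oplus(-I)$. Then $X$ is an average of products of the preceding kind, and Minkowski's inequality applies.

For (ii), regard the $2jq$ Gaussian factors as the sides of a polygon. A pairing glues them into a connected graph with $jq$ edges, whose vertices correspond to the traces. There are thus at most $jq+1$ traces, each of modulus at most $\varrho$. ∎

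We now extend part (i) to operators that mix frequencies. Let $\Omega=\{|\zeta|=1\}\cup\{|\zeta|=1+\delta\}$, partitioned into at most $C/\delta$ arcs with lengths in $[\delta/2,\delta]$. Let $\mathcal B$ be the space of bounded Borel vector functions on $\Omega$, with the supremum norm. Let $\mathcal X\subset\mathcal B$ be the closed subspace of functions that extend holomorphically to $|\zeta|<1+\delta$ and continuously to the boundary. Define $\mathsf P$ on $\mathcal B$ by
$$(\mathsf Pf)(\zeta)=\begin{cases}\dfrac1{2\pi i}\displaystyle\oint_{|\xi|=1+\delta}\frac{f(\xi)\,d\xi}{\xi-\zeta},&|\zeta|=1,\\[3mm] f(\zeta)+\dfrac1{2\pi i}\displaystyle\oint_{|\xi|=1}\frac{f(\xi)\,d\xi}{\xi-\zeta},&|\zeta|=1+\delta .\end{cases}\tag{5}$$
If $f$ is holomorphic between the circles and continuous up to them, (5) deletes its negative powers and returns an element of $\mathcal X$. In particular, formula (3) preserves $\mathcal X$.

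**Definition 3.** An *expansion* of an operator on $\mathcal B$ is an absolutely convergent representation $\sum_\alpha A_\alpha\otimes S_\alpha$. Here $A_\alpha$ is a constant matrix, and $S_\alpha$ is a contraction taking scalar functions on one arc $I'_\alpha$ to scalar functions on one arc $I_\alpha$. The *$p$-size* of the expansion is
$$\max_I\sum_{\alpha:\,I_\alpha=I}\|A_\alpha\|_p .$$

Sizes are subadditive. Expansions are multiplied termwise, dropping terms whose arcs do not match. If $1/p=1/p_1+1/p_2$, Hölder's inequality bounds the $p$-size of a product by the product of the $p_1$-size and the $p_2$-size.

**Lemma 4.**

(i) $T$ and $\zeta^{-1}T^\sim$ have expansions of $p$-size at most $C\gamma_p$. The operators $\mathsf P$ and $\Pi$ have $\infty$-size at most $C\lambda$, and $\Pi$ has $2$-size at most $C\lambda\sqrt m$.

(ii) Let $\mathcal A_0,\dots,\mathcal A_j$ have deterministic expansions of $2$-sizes $s_0,\dots,s_j$, and let $\Xi$ be as in Lemma 3(i). For each arc $I$ there is a random variable $U_I$ such that, for every bounded matrix function $f$,
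$$\sup_{\zeta\in I}\|(\mathcal A_0\Xi\mathcal A_1\cdots\Xi\mathcal A_jf)(\zeta)\|_2\le U_I\sup_\Omega\|f\|,\qquad (\mathbb EU_I^2)^{1/2}\le j^{j/2}\prod_is_i .$$
The variable $U_I$ does not depend on the scalar contractions in the expansions.

*Proof.* Suppose a matrix function is holomorphic within distance $2\delta$ of $\Omega$ and is bounded there by $s$ in some norm. Expand it in powers of $(\zeta-\zeta_I)/\delta$ about a point $\zeta_I\in I$. By Cauchy's estimate, the norms of the coefficients sum to at most $2s$. By Lemma 2, this applies to $T$, $\zeta^{-1}T^\sim$, $N$ and $N^\sim$.

The two circles are at distance $\delta$. Splitting (5) into arcs therefore gives an $\infty$-size at most $1+C\sum_{i\le C/\delta}1/i\le C\lambda$. Since $\|N\|_2\le2\sqrt m$, part (i) follows.

For (ii), let $U_I$ be the sum of $\|A_{\alpha_0}\Xi A_{\alpha_1}\cdots\Xi A_{\alpha_j}\|_2$ over all chains of terms with matching arcs and $I_{\alpha_0}=I$. A scalar contraction does not increase $\sup\|f\|$, as one sees by testing $f$ against unit vectors on both sides. This gives the first inequality. The second follows from Minkowski's inequality and Lemma 3(i). ∎

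## 4. Model-free design

### 4.1. The cross-fitted Bellman equation

For a fixed matrix $M$, the Gram matrix used in [4] satisfies
$$\mathbb E\,Y_1^\top MY_1=Z_1^\top G^\top MGZ_1+\operatorname{tr}(M\Sigma)I .$$
The cross Gram matrix has no noise term: $\mathbb E\,Y_2^\top MY_1=Z_2^\top G^\top MGZ_1$. We use only this block. Put
$$\hat G_i=[\hat A_i\ \ \hat B_i]=Y_iZ_i^\top(Z_iZ_i^\top)^{-1}.$$

**Problem 2.** Find $F$, $M$ and $\hat L$, with $F$ and $M$ not necessarily symmetric, such that
$$F=W+\hat G_2^\top M\hat G_1,\qquad F\begin{bmatrix}I\\ \hat L\end{bmatrix}=\begin{bmatrix}M\\0\end{bmatrix},\qquad \rho(\hat A_1+\hat B_1\hat L)<1. \tag{6}$$

**Algorithm 1 (Cross-fitted design).**

1. Set $S=\hat B_1R^{-1}\hat B_2^\top$ and form the pencil
$$\mathcal L(\mu)=\begin{bmatrix}\mu I-\hat A_1&\mu S\\ Q&\mu\hat A_2^\top-I\end{bmatrix}.$$
2. Compute a basis $\operatorname{col}(U_1,U_2)$ of its deflating subspace for $|\mu|<1$, and set $M=U_2U_1^{-1}$.
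3. Return $\hat L=-(R+\hat B_2^\top M\hat B_1)^{-1}\hat B_2^\top M\hat A_1$. Report failure if any step is undefined.

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $\beta\in(0,1)$ and $\Lambda=\log(d\kappa/\beta)$. If
$$\nu\ge C\lambda^4\Lambda\,\big(\gamma_2^2+\sqrt m\,\gamma_4^2\big), \tag{7}$$
then Algorithm 1 returns an admissible gain on an event $\mathcal E$ of probability at least $1-\beta$. Moreover,
$$\mathbb E\big[(J(\hat L)-J(L^*))\mathbf 1_{\mathcal E}\big]\le C\lambda^6\,\frac{m\,\gamma_\infty^2\gamma_2^2}{\nu}. \tag{8}$$
Condition (7) holds, in particular, if $\nu\ge C\lambda^6\Lambda\,\chi(L)$ for some admissible $L$.

*Proof.* The last sentence follows from Lemma 2. Put $\sigma=\nu^{-1/2}$. By Assumption 2,
$$\Delta_i:=\hat G_i-G=\sigma\Sigma^{1/2}\Xi_iV_i,$$
where $\Xi_1,\Xi_2$ are independent standard Gaussian matrices and $V_i=\sqrt\nu\,(Z_iZ_i^\top)^{-1/2}$ is a contraction.

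*Step 1: a family of boundary value problems.* For $|\eta|\le1$ and $\xi\in\mathbb C^n$, seek $(z,p)\in\mathcal X$ with
$$x_{k+1}=\hat G_1z_k,\qquad z_k+\hat G_2^\top p_{k+1}=E^\top p_k,\qquad x_0=\xi-\eta\Delta_1z(\eta). \tag{9}$$
The case $\eta=0$ will construct the gain. The other values of $\eta$ will exclude unstable poles of the true closed loop.

System (9) is (2) with
$$e=\xi+\Delta_1\big(\zeta z-\eta z(\eta)\big),\qquad f_k=\Delta_2^\top p_{k+1}.$$
Set $\omega=\gamma_4^2/\sqrt\chi$, $y_k=\omega^{-1}\Sigma^{1/2}p_{k+1}$ and $\mathcal U=\mathsf P\,\zeta^{-1}T^\sim(I-\Pi)$. By (3), solutions of (9) correspond bijectively to solutions $\psi=\operatorname{col}(z,y)\in\mathcal X$ of
$$\psi=g_\xi+\mathcal M_\eta\psi,\qquad g_\xi=\operatorname{col}(\Phi\xi,\ \omega^{-1}\mathcal U\Phi\xi),\qquad \mathcal M_\eta=\sigma\,\mathcal A\,\Xi\,\mathcal D_\eta . \tag{10}$$
Here $\Xi=\Xi_1\oplus\Xi_2^\top$ and
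$$\mathcal A=\begin{bmatrix}(I-\Pi)T&-\omega\Pi V_2\\ \omega^{-1}\mathcal UT&\mathcal UV_2\end{bmatrix},\qquad \mathcal D_\eta\begin{bmatrix}z\\y\end{bmatrix}=\begin{bmatrix}V_1(\zeta z-\eta z(\eta))\\ y\end{bmatrix}.$$
Because the two data groups are independent, Lemma 4(ii) applies to this $\Xi$.

*Step 2: unique solvability.* By Lemma 4(i), the four blocks of $\mathcal A$ have $2$-sizes at most
$$C\lambda\gamma_2,\qquad C\lambda\omega\sqrt m,\qquad C\lambda^2\gamma_4^2/\omega,\qquad C\lambda^2\gamma_2 .$$
The third bound uses the $4$-sizes of $T$ and $\zeta^{-1}T^\sim$. Each of the four bounds is at most $C\lambda^2\sqrt\chi$.

For $|\eta|=1$, the operator $\mathcal D_\eta$ has $\infty$-size at most $C$ and $2$-size at most $C\sqrt d$. As $\eta$ moves within one arc, only the scalar contractions in its expansion change. Let $s=C\lambda^2\sqrt\chi$ bound the $2$-sizes of both $\mathcal A$ and $\mathcal D_\eta\mathcal A$.

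Apply Lemma 4(ii) to $\mathcal M_\eta^K$, and sum over the arc containing $\zeta$ and the arc containing $\eta$. This bounds $\sup_{|\eta|=1}\|\mathcal M_\eta^K\|$ by a random variable with mean at most
$$C\delta^{-2}\sqrt d\,(\sigma s\sqrt K)^K .$$
Choose $K=\lceil C\Lambda\rceil$, and then the constant in (7) so that $\sigma s\sqrt K\le1/2$. By Markov's inequality, with probability at least $1-\beta/2$,
$$\|\mathcal M_\eta^K\|\le\frac1{2\sqrt d} \tag{11}$$
for all $|\eta|=1$.

As an operator on $\mathcal X$, $\mathcal M_\eta$ is holomorphic in $\eta$. The maximum principle extends (11) to $|\eta|\le1$, so (9) is uniquely solvable for all such $\eta$. Let $\mathcal E$ be the intersection of this event with the same event for the two data groups exchanged. We work on $\mathcal E$ from now on.

*Step 3: the output of the algorithm.* Take $\eta=0$. The solution of (9) is linear in $x_0$ and is real for real $x_0$. Write $u_0=\hat Lx_0$ and $p_0=Mx_0$. The time shift preserves $\mathcal X$, so uniqueness gives $u_k=\hat Lx_k$ and $p_k=Mx_k$ for every $k$. All these trajectories decay, and hence (6) holds.

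The block $F_{22}$ is invertible. Indeed, if $F_{22}u=0$, take $z_0=\operatorname{col}(0,u)$ and $p_0=F_{12}u$, and continue with the solution starting from $x_1=\hat B_1u$. This solves (9) with $x_0=0$, so $u=0$. Consequently $I+SM$ is invertible too.

Let $(M',L')$ solve (6) with the groups exchanged, and put $A_1^c=\hat A_1+\hat B_1\hat L$ and $A_2^c=\hat A_2+\hat B_2L'$. By (6), both $M$ and $(M')^\top$ solve
$$X=I+(L')^\top\hat L+(A_2^c)^\top XA_1^c .$$
Both closed-loop matrices are stable, so $M'=M^\top$. The block rows of (6) now give
$$\hat A_1=(I+SM)A_1^c,\qquad M=I+\hat A_2^\top MA_1^c,\qquad \hat A_2^\top=(A_2^c)^\top(I+MS).$$
Therefore
$$\begin{bmatrix}I&0\\-(A_2^c)^\top M&I\end{bmatrix}\mathcal L(\mu)\begin{bmatrix}I&0\\M&I\end{bmatrix}=\begin{bmatrix}(I+SM)(\mu I-A_1^c)&\mu S\\0&\mu(A_2^c)^\top-I\end{bmatrix}.$$
The pencil is thus regular and has exactly $n$ eigenvalues in the unit disk. Their deflating subspace is the graph of $M$, so Algorithm 1 returns $\hat L$.

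*Step 4: stability of the true plant.* Let $\hat\Phi(\zeta)=\operatorname{col}(I,\hat L)(I-\zeta A_1^c)^{-1}$. Then
$$I-\eta(A+B\hat L)=\big(I+\eta\Delta_1\hat\Phi(\eta)\big)(I-\eta A_1^c). \tag{12}$$
If $(I+\eta\Delta_1\hat\Phi(\eta))x_0=\xi$, then $z=\hat\Phi x_0$ and $p=Mx$ solve (9). For $\xi=0$, uniqueness forces $x_0=0$. Thus (12) is invertible for every $|\eta|\le1$, and $\hat L$ is admissible.

*Step 5: the cost.* Fix $|\eta|=1$ and solve (9) columnwise with $\xi=\Sigma^{1/2}$. By (12), $z(\eta)=T_{\hat L}(\eta)$. The function $\zeta z-\eta z(\eta)$ vanishes at $\eta$, so the first row of (10) gives
$$T_{\hat L}(\eta)-T(\eta)=-\sigma(\mathcal R\,\Xi\,\mathcal D_\eta\psi)(\eta),\qquad \mathcal R=\Pi\,[\,T\ \ \omega V_2\,].$$
The $2$-size of $\mathcal R$ is at most $s_R=C\lambda(\min\{\gamma_2,\sqrt m\gamma_\infty\}+\omega\sqrt m)$.

The forcing term is now $g=\mathcal A\operatorname{col}(I_n,0)$. By (11),
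$$\psi=\sum_{j<K}\mathcal M_\eta^j(g+g'),\qquad g'=\mathcal M_\eta^K(I-\mathcal M_\eta^K)^{-1}g,\qquad \sup_\Omega\|g'\|\le s/\sqrt d .$$
Apply Lemma 4(ii) to each term. The last operator is $\mathcal D_\eta\mathcal A$ in the terms with $g$, and $\mathcal D_\eta$ in those with $g'$. This gives
$$\big(\mathbb E\,\|T_{\hat L}(\eta)-T(\eta)\|_2^2\mathbf 1_{\mathcal E}\big)^{1/2}\le Cs_R\sum_{j=1}^K(\sigma s\sqrt j)^j\le Cs_R\,\sigma s .$$
Since $\gamma_4^2\le\gamma_2\gamma_\infty$, we have $s_Rs\le C\lambda^3\sqrt m\,\gamma_\infty\gamma_2$. Proposition 1(iii) now yields (8). ∎

**Remark 1.** Beyond its effect on the closed-loop response, the state dimension enters (7) only through $\Lambda$. If $\kappa$ and $\gamma_\infty$ are bounded, (8) gives the familiar excess cost $O(nm/\nu)$.

### 4.2. Comparison with certainty equivalence

The CE gain is the optimal gain of Lemma 1 for the least-squares estimate $\hat G$ computed from all the data.

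**Theorem 2.** Let Assumptions 1 and 2 hold, with $\beta$ and $\Lambda$ as in Theorem 1. The CE gain exists and is admissible with probability at least $1-\beta$ if
$$\nu\ge C\lambda^2\Lambda^2\big(\gamma_2^2+m\gamma_\infty^2\big).$$

*Proof.* Write $\Delta=\hat G-G=\sigma\Sigma^{1/2}\Xi V$ with $\sigma=\nu^{-1/2}$, $\Xi$ standard Gaussian and $\|V\|\le1$. Put
$$\varrho=m+\gamma_2^2/\gamma_\infty^2\le d,\qquad K=\lceil C\Lambda\rceil,\qquad \varepsilon=4\sigma K\gamma_\infty\sqrt\varrho .$$
The hypothesis makes $\lambda\varepsilon$ smaller than any prescribed absolute constant.

On each arc, expand $T$ and $N$ as in Lemma 4, using the norm $\max\{\|\cdot\|,\|\cdot\|_2/\sqrt\varrho\}$. The norms of the coefficients sum to at most $4\gamma_\infty$ and $4$, respectively. Apply Lemma 3(ii) with $q=K$, then Minkowski's and Markov's inequalities and a union bound over $j$ and pairs of arcs. With probability at least $1-\beta$,
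$$\|(\Phi(\zeta)\Delta)^jN(\eta)\|\le16\varepsilon^j\quad(1\le j\le K),\qquad \|(\Phi(\zeta)\Delta)^K\|\le16\sqrt d\,\varepsilon^K$$
for all $\zeta,\eta\in\Omega$. The maximum principle extends these bounds to $|\zeta|,|\eta|\le1+\delta$.

Let $O(\zeta)=\zeta\Phi(\zeta)\Delta$. Then $\|O^K\|\le1/2$ and $(I-O)^{-1}=(I-O^K)^{-1}\sum_{j<K}O^j$. Hence
$$\Psi(\zeta,\eta):=(I-O(\zeta))^{-1}\Phi(\zeta)\Delta N(\eta)\qquad\text{satisfies}\qquad\|\Psi\|\le C\varepsilon .$$

Since $E-\zeta\hat G=D(I-O)$ has full row rank on the closed unit disk, $\hat G$ is stabilizable. Its square-summable trajectories from $x_0$ are
$$z=(I-O)^{-1}(\Phi x_0+Nv),\qquad v\in\mathcal H^2. \tag{13}$$
Put $\hat N=(I-O)^{-1}N=N+\zeta\Psi(\zeta,\zeta)$. The CE trajectory has minimum norm, so
$$\mathsf P\hat N^\sim\hat Nv=-\mathsf P\hat N^\sim(I-O)^{-1}\Phi x_0 .$$
Because $N^\sim N=I$, the operator on the left is within $C\lambda\varepsilon$ of the identity on both $\mathcal H^2$ and $\mathcal X$. Therefore $v\in\mathcal X$ and
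$$\|v\|_{\mathcal X}\le C\lambda\,\|(I-O)^{-1}\Phi x_0\|_{\mathcal X}. \tag{14}$$

Suppose the CE gain is not admissible. The factorization (12), applied to $\hat G$, gives $|\eta|\le1$ and $x_0\ne0$ with $x_0=-\eta\Delta z(\eta)$. Evaluating (13) at $\eta$ gives $z(\eta)=N(\eta)v(\eta)$. Hence $(I-O)^{-1}\Phi x_0=-\eta\Psi(\cdot,\eta)v(\eta)$, and (14) becomes $\|v\|_{\mathcal X}\le C\lambda\varepsilon\|v\|_{\mathcal X}$. It follows that $v=0$ and then $x_0=0$, a contradiction. ∎

## 5. Examples and lower bounds

Two families of plants show that both terms in (7) are necessary. In this section $W=I$, $\Sigma=I$, and $Z_1,Z_2$ are fixed in advance with $Z_iZ_i^\top=\nu I$. A sufficient statistic is then
$$\hat G=G+(2\nu)^{-1/2}\Xi,\qquad \Xi\text{ standard Gaussian}.$$

Let $\mathcal G(a,b)$ be the class of plants having an admissible gain with $\gamma_2(L)\le a$ and $\gamma_4(L)\le b$. Every admissible gain satisfies $\gamma_4(L)\le\gamma_2(L)\le n^{1/4}\gamma_4(L)$ and $\gamma_2(L)\ge\sqrt n$. We therefore consider the range
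$$b\le a\le n^{1/4}b,\qquad a\ge C_0\sqrt n, \tag{15}$$
where $C_0$ is a sufficiently large absolute constant.

A *method* maps the data to a static gain. It may be randomized and may know $a$ and $b$. It *succeeds at $\nu$* if its gain is admissible with probability at least $0.9$ for every plant in $\mathcal G(a,b)$.

We will use the Gaussian small-ball bound
$$\mathbb P(\|x+\xi\|\le t\sqrt q)\le\sqrt e\,t,\qquad \xi\sim\mathcal N(0,I_q),\quad x\in\mathbb R^q,\quad t>0. \tag{16}$$

### 5.1. Example 1: A weakly actuated unstable mode

Let $e_1$ be the first coordinate vector. For $v\in\mathbb R^m$, consider
$$A=2e_1e_1^\top,\qquad B=e_1v^\top. \tag{17}$$
A gain is admissible exactly when $v^\top Le_1\in(-3,-1)$. The gain $L=-2ve_1^\top/\|v\|^2$ gives $A+BL=0$ and $\gamma_p(L)\le n^{1/p}+2/\|v\|$. By (15), the plant belongs to $\mathcal G(a,b)$ whenever $\|v\|\ge4/b$.

**Proposition 2.** Assume (15).

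(i) No method succeeds at $\nu\le c\sqrt m\,b^2$.

(ii) CE does not succeed when $Cd\le\nu\le c\,mb^2$.

*Proof.* (i) Choose $j\in\{1,2\}$ uniformly and draw $v\sim\mathcal N(0,j^2s^2I/m)$, where $s=C/b$. By (16), the plant lies in the class with probability at least $0.99$.

Only the estimate $\hat v$ of $v$ is informative. Put $t_j=2\nu j^2s^2/m$. Given $j$, the vector $\hat v$ is centered Gaussian with covariance $(1+t_j)I/(2\nu)$. The relative entropy of the second law from the first is at most $mt_2^2/4$. For small $c$, their total variation distance is at most $0.1$, and $t_1\le1/8$.

Given $j$ and the data, $v$ is Gaussian with mean $\tau_j\hat v$, where $\tau_j=t_j/(1+t_j)$. A gain can therefore have conditional success probability above $1/2$ only if $\tau_j\hat v^\top Le_1\in(-3,-1)$. Since $\tau_2\ge3\tau_1$, this holds for at most one $j$. The average success probability is thus at most $3/4+0.05$. A method that succeeds at $\nu$ would achieve at least $0.9\cdot0.99$, which is larger.

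(ii) Fix $\|v\|=4/b$. Since $\nu\ge Cd$, we have $\|\hat G-G\|\le1/100$ with probability at least $0.9$. On that event $\hat A$ has one real eigenvalue within $1/100$ of $2$. Its unit left eigenvector $y$ has a component of norm at most $1/199$ orthogonal to $e_1$. Hence $y^\perp$ is invariant under $\hat A$, which contracts it by at least a factor two.

The vector $y$ depends only on $\hat A$, which is independent of $\hat B$. By (16), $\|\hat B^\top y\|\ge c\sqrt{m/\nu}$ outside a further event of probability $0.1$. In the estimated plant, one input of norm at most $C\sqrt{\nu/m}$ then moves $e_1$ into $y^\perp$, after which no input is needed. Its optimal cost from $e_1$ is therefore at most $C\nu/m$.

It follows that the CE gain satisfies $\|Le_1\|\le C\sqrt{\nu/m}$. For $\nu\le c\,mb^2$ this gives $|v^\top Le_1|<1$, so the gain is not admissible. ∎

**Remark 2.** In (17), CE measures control authority by $\|\hat v\|^2$, which has a bias of order $m/\nu$. Algorithm 1 uses $\hat v_1^\top\hat v_2$, whose pure noise term has order $\sqrt m/\nu$. This explains the gap between the two rates.

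A design that must stabilize every plant within spectral distance $2\|\hat G-G\|$ of $\hat G$ needs still more data. For $\|v\|=4/b$ and $\nu\le c\,db^2$, (16) shows that this ball contains the unstabilizable plant with $v=0$ with probability at least $0.9$.

### 5.2. Example 2: An integrator behind a slow cascade

The second example uses only one input. Its difficulty is that the sign of the control action is hidden by a cascade of large blocks.

**Proposition 3.** Assume (15). No method succeeds at $\nu\le c\,a^2/\log^{13}(2n)$.

*Proof.* Since $a^2\le\sqrt n\,b^2$, Proposition 2 covers bounded $n$. We may thus take $n$ large. Put
$$K=\lceil\log_2n\rceil,\qquad n_0=\lfloor n/K^{13}\rfloor,\qquad h=C_1\sqrt n/a .$$
The absolute constant $C_1$ is fixed below, and $C_0\ge C_1$ ensures $h\le1$.

Let $X_1,\dots,X_K$ be independent $n_0\times n_0$ matrices with independent $\mathcal N(0,1/n_0)$ entries, and let $\theta$ be an independent uniform sign. Set $v_0=e_1$ and $v_j=X_jv_{j-1}/\|X_jv_{j-1}\|$. The plant has state blocks $x^0,\dots,x^K\in\mathbb R^{n_0}$ and a scalar state $s$. Its noise-free dynamics are
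$$x^0_+=(1-h)x^0+hv_0u,\qquad x^j_+=(1-h)x^j+hX_jx^{j-1},\qquad s_+=s+h\theta v_K^\top x^K,$$
where $u$ is the first input. All other entries of $G$ are zero.

*Step 1: the plant belongs to the class.* Write $X_{ji}=X_j\cdots X_{i+1}$, with $X_{ii}=I$, and put $g=\|X_{K0}v_0\|$. The linear functional
$$\phi=s+\theta v_K^\top\sum_jX_{Kj}x^j$$
satisfies $\phi_+=\phi+h\theta gu$. The gain $u=-\theta\phi/g$ therefore places all closed-loop eigenvalues at $1-h$ or $0$.

Let $\alpha=(1-(1-h)\zeta)^{-1}$, so that $|h\alpha|\le1$ on the unit circle. The closed-loop response to an initial state is given by $\phi(\zeta)=\alpha\phi_0$ and
$$x^j(\zeta)=\alpha\sum_{i\le j}(\zeta h\alpha)^{j-i}X_{ji}x_0^i+(\zeta h\alpha)^{j+1}X_{j0}v_0\,u(\zeta).$$
Suppose $1/2\le\|X_{j0}v_0\|\le2$ for all $j$. Recover $s$ from $\phi$ and use $X_{Kj}X_{ji}=X_{Ki}$. The triangle inequality gives
$$\gamma_4(L)\le n^{1/4}+CK\Theta/h,\qquad \Theta=\sum_{i\le j}\|X_{ji}\|_4 . \tag{18}$$

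Each $\|X_jv_{j-1}\|^2$ has mean $1$ and variance $2/n_0$. By Chebyshev's inequality, all of them lie within $1/(2K)$ of $1$ with probability $1-O(K^3/n_0)$. This implies the supposition above.

For fixed $Y\succeq0$ and $Y'=X_1YX_1^\top$, Gaussian fourth moments give
$$\mathbb E\operatorname{tr}(Y'^2)=\Big(1+\frac1{n_0}\Big)\operatorname{tr}(Y^2)+\frac{(\operatorname{tr}Y)^2}{n_0},\qquad \mathbb E(\operatorname{tr}Y')^2\le\Big(1+\frac2{n_0}\Big)(\operatorname{tr}Y)^2 .$$
Iterating from $Y=I$ yields $\mathbb E\|X_{ji}\|_4^4\le CKn_0$, and so $\mathbb E\Theta\le CK^{9/4}n_0^{1/4}$. By (18) and Markov's inequality, there is an absolute $C_1$ such that, with probability at least $0.9$,
$$\gamma_4(L)\le C_1n^{1/4}/h=a/n^{1/4}\le b,\qquad \gamma_2(L)\le n^{1/4}\gamma_4(L)\le a .$$

*Step 2: every admissible gain reveals $\theta$.* The matrix $I-A$ has a simple zero eigenvalue, with right eigenvector $e_s$ and left eigenvector $\phi$. Here $e_s$ is the coordinate vector of $s$, and $\phi(e_s)=1$. The other eigenvalues are positive, so $\operatorname{adj}(I-A)$ is a positive multiple of $e_s\phi$.

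By the rank-one determinant formula, $\det(I-A-BL)$ is a positive multiple of $-\theta\,e_1^\top Le_s$. This determinant is positive for admissible $L$. Hence $\theta=-\operatorname{sign}(e_1^\top Le_s)$.

*Step 3: the data do not reveal $\theta$.* Give the method the vector $\theta v_K$ exactly. Its only other information is a noisy copy $\hat X_j$ of each $X_j$. Put $t=2\nu h^2/n_0$ and $\tau=t/(1+t)$. Given the copies, the $X_j$ are independent Gaussian matrices with entry variance $(1-\tau)/n_0$. Their means $\bar X_j$ themselves have independent $\mathcal N(0,\tau/n_0)$ entries.

The hypothesis on $\nu$ makes $\tau$ smaller than any prescribed constant. Thus $\max_j\|\bar X_j\|\le1/10$ with probability $1-o(1)$. Condition on such copies. Then $(v_j)$ is the Markov chain
$$v_j=\frac{\bar X_jv_{j-1}+\xi_j}{\|\bar X_jv_{j-1}+\xi_j\|},\qquad \xi_j\sim\mathcal N\Big(0,\frac{1-\tau}{n_0}I\Big),$$
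and $(-v_j)$ has the law of the same chain started at $-v_0$.

Couple the two chains by using the same noise in the first $K-1$ steps. With probability $1-o(1)$, all these noise vectors have norm at least $1/2$. The inequality
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}$$
then shows that every step at least halves the distance between the chains. Before the last step, that distance is at most $4/n$. The two Gaussian laws in the last step are therefore at total variation distance $O(\sqrt{n_0}/n)$.

Consequently the conditional laws of $v_K$ and $-v_K$ are at distance $o(1)$, and $\theta$ cannot be guessed with probability above $1/2+o(1)$. By Steps 1 and 2, a successful method would guess it with probability at least $0.81$. ∎

### 5.3. The minimax rate

The *requirement* of a method is the infimum of those $\nu_0$ for which it succeeds at every $\nu\ge\nu_0$. Let $\nu_{\rm CF}$ and $\nu_{\rm CE}$ be the requirements of Algorithm 1 and CE, and let $\nu^*$ be the infimum over all methods.

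**Theorem 3.** In the setting of this section, for all $n,m\ge1$ and all $a,b$ satisfying (15),
$$\frac{c\,(a^2+\sqrt m\,b^2)}{\log^{13}(2n)}\ \le\ \nu^*\ \le\ \nu_{\rm CF}\ \le\ C\,(a^2+\sqrt m\,b^2)\log^7(da),$$
$$\frac{c\,(a^2+m\,b^2)}{\log^{13}(2n)}\ \le\ \nu_{\rm CE}\ \le\ C\,(a^2+m\,b^2)\log^6(da).$$

*Proof.* Every plant in the class satisfies $\kappa\le\operatorname{tr}P^*=J(L^*)\le a^2$. The upper bounds follow from Theorems 1 and 2, Lemma 2 and $\gamma_\infty\le\gamma_4$.

Propositions 2(i) and 3 give the lower bound on $\nu^*$. If the interval in Proposition 2(ii) is nonempty, then $\nu_{\rm CE}\ge c\,mb^2$. If it is empty, then $b\ge C_0$ implies $mb^2\le Cn\le Ca^2$. In either case, Proposition 3 completes the lower bound on $\nu_{\rm CE}$. ∎

**Remark 3.** The lower bound for arbitrary methods also holds when $Z_iZ_i^\top\preceq\nu I$, since further experiments can be added to obtain equality. It concerns static gains, excitation fixed in advance and the worst plant in a class. Individual plants may be easier, and adaptive experiments may do better.

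## 6. Conclusion

For independent transitions with Gaussian noise, a cross-fitted Bellman equation gives a stabilizing SLQ gain at excitation $\gamma_2^2+\sqrt m\,\gamma_4^2$, up to logarithms. With isotropic non-adaptive data, this rate is minimax optimal up to logarithms, and certainty equivalence can lose a factor $\sqrt m$ against it. Removing the noise bias from the Bellman Gram matrix can therefore reduce the data needed for stabilization by a polynomial factor. The logarithmic exponents have not been optimized. Dependent transitions from a single trajectory, adaptive excitation and multiplicative noise are not covered by these results.

## References

[1] R. S. Sutton, A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed., MIT Press, 2018.

[2] D. Lee, J. Hu, Primal-dual Q-learning framework for LQR design, *IEEE Trans. Automat. Control* 64 (2019).

[3] M. Farjadnasab, M. Babazadeh, Model-free LQR design by Q-function learning, *Automatica* 137 (2022).

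[4] J. Guo, X. Jiang, W. Zhang, Model-free stochastic linear quadratic design by semidefinite programming, arXiv:2412.17230.

[5] J. Guo, X. Jiang, W. Zhang, Model-free stochastic linear quadratic control for discrete-time systems with multiplicative and additive noises via semidefinite programming, arXiv:2512.20911.

[6] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu, On the sample complexity of the linear quadratic regulator, *Found. Comput. Math.* 20 (2020).

[7] H. Mania, S. Tu, B. Recht, Certainty equivalence is efficient for linear quadratic control, *NeurIPS*, 2019.

[8] M. Simchowitz, D. J. Foster, Naive exploration is optimal for online LQR, *ICML*, 2020.

[9] F. Dörfler, P. Tesi, C. De Persis, On the certainty-equivalence approach to direct data-driven LQR design, arXiv:2109.06643.

[10] J. C. Perdomo, M. Simchowitz, A. Agarwal, P. Bartlett, Towards a dimension-free understanding of adaptive linear control, *COLT*, 2021.

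[11] Y. Hu, A. Wierman, G. Qu, On the sample complexity of stabilizing LTI systems on a single trajectory, *NeurIPS*, 2022.

[12] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, Learning to control linear systems can be hard, *COLT*, 2022.

[13] X. Zeng, Z. Liu, Z. Du, N. Ozay, M. Sznaier, On the hardness of learning to stabilize linear systems, *IEEE CDC*, 2023.

[14] A. Wagenmaker, M. Simchowitz, K. Jamieson, Task-optimal exploration in linear dynamical systems, *ICML*, 2021.

[15] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, H. Hjalmarsson, Fundamental limitations of data-driven control: a statistical decision perspective, arXiv:2608.01098.

[16] L. Baird, Residual algorithms: reinforcement learning with function approximation, *ICML*, 1995.

[17] J. D. Angrist, A. B. Krueger, Split-sample instrumental variables estimates of the return to schooling, *J. Bus. Econom. Statist.* 13 (1995).

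[18] J. C. Chao, N. R. Swanson, Consistent estimation with a large number of weak instruments, *Econometrica* 73 (2005).

[19] Y. Chen, C. Cheng, J. Fan, Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices, *Ann. Statist.* 49 (2021).

[20] Y. Ahmadian, F. Fumarola, K. D. Miller, Properties of networks with partially structured and partially random connectivity, *Phys. Rev. E* 91 (2015) 012820.

[21] C. Bordenave, M. Capitaine, Outlier eigenvalues for deformed i.i.d. random matrices, arXiv:1403.6001.

[22] T.Pappas, A. J. Laub, N. R. Sandell, On the numerical solution of the discrete-time algebraic Riccati equation, *IEEE Trans. Automat. Control* 25 (1980).

[23] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, 4th ed., Athena Scientific, 2017.
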